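# Survivable class constrained bin covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In class constrained bin covering, colored unit sized items are packed so that many bins receive at least $B$ items and at least $k$ colors. If colors are suppliers that may fail, such a bin is promised only one item after $k-1$ failures. We ask what it costs online to promise more. Given a *profile* of integers $b_0>\dots>b_{k-1}>b_k=0$, call a bin covered if it keeps $b_i$ items after any $i<k$ colors are deleted. Let
$$\rho=\max_{0\le w<k}\ \sum_{i=w}^{k-1}\log_2\min\Big\{w+2,\ \frac{b_i}{b_{i+1}}\Big\}.$$
We give a deterministic algorithm of asymptotic competitive ratio $O(\rho)$ for every profile. We prove a matching lower bound, also for randomized algorithms, for profiles without long runs of consecutive steep drops and for geometric profiles.

It follows that if demands are prescribed for $f_1<\dots<f_r$ failures, then the optimal ratio for the worst choice of demands is $\Theta(\max_j (r-j+1)\log(f_j+2))$. Keeping $B$ items after $k-1$ failures has ratio $\Theta(\log k)$, as does the original problem, while the hardest profiles have ratio $\Theta(k\log k)$. If the optimal profit is known in advance, an absolute constant ratio is possible for every profile.

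## 1 Introduction

Imagine a provider that acquires satellite bandwidth one unit at a time and must commit each unit to a client at once. Satellites can fail. Epstein, Imreh and Levin [8] modeled this by requiring that a client get $B$ units from at least $k$ satellites, so that it stays connected after $k-1$ failures. This says little about the quality of the connection, since a single failure may leave the client with $k-1$ of its $B$ units. A client may prefer a contract that promises, say, the full bandwidth after one failure, half of it after three, and an emergency channel after ten. We ask how the terms of such a contract determine the number of clients that can be served online.

In *survivable bin covering*, the input $I$ is a sequence of colored unit sized items. The colors and their number are not known in advance. For a set $X$ of items, let $T_i(X)$ be the smallest number of items that can remain when at most $i$ color classes are deleted from $X$. A *contract* consists of integer thresholds $0\le f_1<\dots<f_r=k-1$ and positive integer demands $B_1,\dots,B_r$. A bin $X$ is *covered* if $T_{f_j}(X)\ge B_j$ for every $j$. The goal is to maximize the number of covered bins, and items may be discarded. The class constrained bin covering problem (CCBC) of [8] has thresholds $0,k-1$ and demands $B,1$. We assume $k\ge2$, and $\log$ has base 2.

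As long as some item remains, one more deletion can remove at least one more item. A contract is therefore equivalent to the *requirements* $T_i(X)\ge b_i$ for $0\le i<k$, where
$$b_i=\max\{B_j+f_j-i:\ f_j\ge i\}.\tag{1}$$
We call $b$ the *profile*, and put $b_k=0$. It is strictly decreasing, and every strictly decreasing sequence of positive integers is a profile. Strict decrease has the following consequence.

$(*)$ A bin with at least $i+b_i$ colors meets requirement $i$ and all later requirements.

The *drop* at $i$ is $g_i=b_i/b_{i+1}$, with $g_{k-1}=\infty$. Our bounds are stated in terms of
$$\rho=\max_{0\le w<k}\sum_{i=w}^{k-1}\log\min\{w+2,g_i\}\qquad\text{and}\qquad \Lambda=\sum_{i=0}^{k-1}\Big(1-\frac1{g_i}\Big).$$

An algorithm with (expected) profit $\mathcal A$ is *$R$-competitive* if $\mathrm{OPT}\le R\cdot\mathcal A+c$ for every input, where $c$ may depend on the profile but not on the input. Let $R(b)$ be the infimum of such $R$ over randomized online algorithms, against an oblivious adversary. All our upper bounds are attained by deterministic algorithms. The constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

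**Related work.** For classical online bin covering the optimal ratio is 2 [3, 6]. For CCBC, Epstein, Imreh and Levin [8] gave an exact offline algorithm, an online lower bound of $1+H_{k-1}$ (as $B$ grows), and an $O(k)$-competitive algorithm. Fischer and Röglin [10] (see also [9]) studied class constrained covering on random and randomly ordered inputs. Fault tolerance has been considered in online bin packing [11], but there it is the bins that fail. We are not aware of earlier work on general profiles.

If a set of $q$ colors is known in advance, our problem is a vector covering problem with one coordinate for each set of fewer than $k$ colors. The general bounds for online vector covering are linear in the dimension [2]. It is also a problem of packing bases of the polymatroid $\sum_{|F|<k}\min\{b_{|F|},|X\setminus F|\}$, where $X\setminus F$ denotes the items of $X$ whose color is not in $F$. The randomized algorithm of Chandrasekaran, Chekuri and Zhu [5] then has ratio $O((k\log q+\log b_0)^2)$, and for CCBC with $B=k$ it has ratio $O(\log^2k)$. It extends work on online disjoint set covers [12, 7, 4]. Our bound is at most $O(k\log k)$ for all $q$ and $b_0$.

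We use several known ideas. The round robin packing of Section 2 and the two-phase argument of Lemma 4 are adapted from [8]. Offering each item to a few guesses of OPT appears in [7, 5]. The exponential potential in Claim 3 is a standard tool, used for example in [1, 4].

**Paper outline.** Section 2 determines the offline optimum up to a factor of 2 and rounding. Section 3 first gives a constant ratio when OPT is known. It then shows that $R(b)=\Omega(\Lambda+\log k)$ for every profile, and that $R(b)=\Omega(\rho/(\kappa t))$ if no $t+1$ consecutive drops all exceed $\kappa\ge 2$. Next comes the $O(\rho)$-competitive algorithm. The two bounds together settle the worst case over the demands for every set of thresholds. Section 4 describes the profiles for which a gap remains, and the Appendix treats geometric profiles.

## 2 The offline problem

Let $\lambda=\min_{i<k}T_i(I)/b_i$.

**Lemma 1** *We have $\mathrm{OPT}\le\lambda$.*

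**Proof** After any $i$ colors are deleted, each covered bin still holds $b_i$ items. □

**Lemma 2** *If $m\le\lambda/2$ is a positive integer, then $m$ bins can be covered.*

**Proof** Let $n_1\ge n_2\ge\cdots$ be the class sizes, and suppose that $s$ of them are at least $m$. Deal the items cyclically to $m$ bins, class after class. A bin gets at least $\lfloor n_c/m\rfloor\ge n_c/(2m)$ items of each color $c\le s$, and at least $\lfloor T_s(I)/m\rfloor$ further colors. Deleting $i\le\min\{s,k-1\}$ colors leaves it with at least
$$\sum_{c=i+1}^s\Big\lfloor \frac{n_c}m\Big\rfloor+\Big\lfloor \frac{T_s(I)}m\Big\rfloor>\frac{T_i(I)}{2m}-1\ge b_i-1$$
items. If $s<k$, the bin has at least $s+b_s$ colors, and $(*)$ gives the other requirements. □

**Theorem 1** *For every profile and input, $\lfloor\lambda/2\rfloor\le\mathrm{OPT}\le\lambda$.*

## 3 The online problem

An online algorithm faces two difficulties. The color classes are interleaved, so it cannot deal them one after another, and it does not know how many bins to fill. The first costs only a constant factor. The rest of the section measures the second.

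### 3.1 Algorithm Lines

Let $m=P^2$, where $P\ge16kb_0$ is a power of two. Algorithm $\mathrm{Lines}(m)$ uses $m$ bins, identified with the points of the affine plane of order $P$. It reserves $P$ parallel classes of lines. Put $v=\lfloor m/(8k)\rfloor\ge m/(16k)$. The first $v$ items of each color are *light*, and the others are *heavy*.

A light item goes to a bin with the fewest light items, among the bins that have no light item of its color. When the first heavy item of a color arrives, the color takes an unused parallel class and lists the bins line after line. Its heavy items are dealt cyclically in this order. If no class is left, the heavy items of this color are discarded.

**Lemma 3** *If the input $Y$ of $\mathrm{Lines}(m)$ satisfies $T_i(Y)\ge20mb_i$ for all $i<k$, then at least $m/2$ bins are covered.*

**Proof** Let $\nu m$ be the number of light items. We claim that all but at most $v$ bins get at least $\lfloor\nu\rfloor$ light items. Otherwise, a bin with fewer than $\lfloor\nu\rfloor$ light items was available to every light item. Then no bin exceeds $\lfloor\nu\rfloor$ and some fall short of it, contradicting the total $\nu m$.

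If some color found no parallel class, then $\nu m\ge Pv\ge b_0m$. All but $v$ bins have at least $b_0$ colors and are covered by $(*)$. Assume from now on that nothing was discarded.

Let $y_c$ be the number of heavy items of color $c$. Call $c$ *full* if $y_c\ge m$, and *partial* if $0<y_c<m$. Let $Y'$ be the set of heavy items of full colors. Every bin has at least $y_c/(2m)$ items of each full color $c$, so every bin $X$ satisfies
$$T_i(X)\ge T_i(Y')/(2m).\tag{2}$$

A partial color $c$ fills $\lfloor y_c/P\rfloor$ complete lines. For a uniformly random bin, consider the event that it lies on one of them. These events are pairwise independent, since lines of different classes meet in exactly one point. Let $\mu$ be the sum of their probabilities. The number of events that occur has variance at most $\mu$. Hence at least $3m/4$ bins contain at least $\lfloor\mu/16\rfloor$ partial colors. This is trivial for $\mu<16$, and follows from Chebyshev's inequality otherwise. There are at most $P$ partial colors, so they have at most $(\mu+1)m$ heavy items in total.

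Put $d=\max\{\lfloor\nu\rfloor,\lfloor\mu/16\rfloor\}$. Then
$$T_i(Y)\le T_i(Y')+(\nu+\mu+1)m<T_i(Y')+18(d+1)m.\tag{3}$$

Let $s$ be the number of full colors, and fix a set $A$ of $\min\{s,k\}$ of them. At most $kv\le m/8$ bins have a light item with a color in $A$. Exclude these bins, the at most $v\le m/8$ bins with too few light items, and the at most $m/4$ bins with too few partial colors. At least $m/2$ bins remain, and each has at least $|A|+d$ colors. We show that each of them is covered.

Let $i\le\min\{s,k-1\}$. If $d\ge b_i$, requirement $i$ holds because $|A|\ge i$. If $d<b_i$, then (3) gives $T_i(Y')>2mb_i$, and requirement $i$ holds by (2). Finally, if $s<k$, then $T_s(Y')=0$, so (3) forces $d\ge b_s$. Now $(*)$ gives the requirements $i>s$. □

Given OPT, run $\mathrm{Lines}(m)$ for the largest power of four $m\le\mathrm{OPT}/20$. By Lemmas 1 and 3, this covers at least $\mathrm{OPT}/160$ bins, unless OPT is bounded in terms of the profile.

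**Theorem 2** *If $\mathrm{OPT}$ is known in advance, there is a deterministic $160$-competitive algorithm for every profile.*

### 3.2 Lower bound

In this subsection we fix an $R$-competitive randomized algorithm. Our inputs have two phases and depend on a large integer $N$. A *singleton* is an item whose color occurs only once. To make a color *abundant* is to release so many items of it that it never limits our offline packing. Each offline bin will hold at least $b_0$ items of every abundant color, and at least as many as of any non-abundant color.

**Lemma 4** *For every profile, $R\ge\Lambda$.*

**Proof** The first phase consists of $N$ singletons. In scenario $i$, for $0\le i<k$, the second phase consists of $i$ new abundant colors. By $(*)$, these colors and $b_i$ singletons cover a bin, so $\mathrm{OPT}\ge\lfloor N/b_i\rfloor$. Conversely, a covered bin needs $b_i$ singletons.

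Let $x_i$ be the expected number of bins with at least $b_i$ items after the first phase. Then $x_i\ge N/(Rb_i)-o(N)$. Counting items gives
$$N\ge\sum_{i<k}(b_i-b_{i+1})x_i\ge N\Lambda/R-o(N).\qquad\square$$

For CCBC with $B\ge k$ we get $\Lambda=1-\frac{k-1}B+H_{k-1}$, which tends to the bound of [8] as $B$ grows. However, a drop contributes at most 1 to $\Lambda$, no matter how steep it is. To extract more from steep drops, we let the second phase enlarge a random set of *old* colors.

**Lemma 5** *Let $\gamma>0$, and let $\theta_1,\dots,\theta_n$ be positive numbers, any two of which differ by a factor of at least 2. Suppose that for every $N$ there is a first phase whose items carry nonnegative weights of total at most $5N$, and there are $n$ random second phases such that in the $j$-th of them:*

1. *$\mathrm{OPT}\ge\lfloor N/(\gamma\theta_j)\rfloor$ always holds;*
2. *any fixed set of first phase items, of weight $y$, can be completed to a covered bin by second phase items with probability at most $(2y/\theta_j)^2$.*

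*Then $n\le40\gamma R$.*

**Proof** Summing two geometric series, we have for every $y\ge0$
$$\sum_j\theta_j\min\{1,(2y/\theta_j)^2\}\le\sum_{\theta_j\le2y}\theta_j+\sum_{\theta_j>2y}\frac{4y^2}{\theta_j}\le8y.$$
The packing of the first phase does not depend on the second phase. Summing over the bins, the expected profits $\mathcal A_j$ satisfy $\sum_j\theta_j\mathcal A_j\le40N$. Each term of this sum is at least $N/(\gamma R)-o(N)$. □

Fix $\kappa\ge2$. An index $i<k$ is a *cliff* if $g_i>\kappa$. A *run* is a maximal interval $\{i,\dots,i+\ell-1\}$ of cliffs, and its *height* is $G=b_i/\max\{b_{i+\ell},1\}$. The last run always ends at $k-1$. There are at most $2\Lambda$ cliffs. Since $\log g\le2(1-1/g)$ for $1\le g\le2$, we also have
$$\sum_{i\text{ not a cliff}}\log g_i\le2\Lambda\log\kappa.\tag{4}$$

**Lemma 6** *For every integer $W\ge2$, the sum of $\log\min\{W,G\}$ over the runs that start at an index $i\ge W-1$ is at most $122\kappa R$.*

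**Proof** The first phase consists of $N$ singletons of weight 1, and a *block* of $W$ colors, each with $N$ items of weight $1/W$. The total weight is $2N$.

There is one scenario for each run $\{i,\dots,i+\ell-1\}$ with $i\ge W-1$ and each power of two $s$ with $2\ell\le s\le\min\{W,G\}$. Its value is $\theta=b_i/s$. Since $\max\{b_{i+\ell},1\}\le\theta\le b_i/2$, the values of any two scenarios differ by a factor of at least 2.

In this scenario we choose a uniformly random set $S$ of $s$ block colors and make the other $W-s\le i-1$ block colors abundant. We add new abundant colors until there are exactly $i-1$ in total.

*Condition 1.* Let $z=\lceil2\kappa\theta\rceil\le3\kappa\theta$. Form $\lfloor N/z\rfloor$ bins, each with $z$ singletons, $z$ items of every color of $S$, and the abundant colors. Consider the worst deletion of $i'$ colors from such a bin.

- If $i'<i-1$, an abundant color survives.
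- If $i-1\le i'<i+\ell$, the abundant colors and at most $\ell\le s/2$ colors of $S$ are deleted. At least $sz/2\ge\kappa b_i\ge b_{i-1}$ items survive, where we used that $i-1$ is not a cliff.
- If $i'\ge i+\ell$, then $(*)$ applies, since the bin has $i-1+s+z\ge i+\ell+b_{i+\ell}$ colors.

Thus Condition 1 holds with $\gamma=3\kappa$.

*Condition 2.* Take a set with $d$ singletons and $x_c$ items of each block color $c$. Its weight is $y=d+\sum_cx_c/W$. If $d\ge b_i/2$, then $2y/\theta\ge1$ and there is nothing to prove. Otherwise, let $x=\sum_{c\in S}x_c$ and $M=\max_{c\in S}x_c$. A covered bin must withstand the deletion of the $i-1$ abundant colors and one color of $S$. This requires $x-M\ge b_i/2$, and so
$$\sum_{c,c'\in S,\ c\ne c'}x_cx_{c'}=x^2-\sum_{c\in S}x_c^2\ge x(x-M)\ge b_i^2/4.$$
Two given colors both lie in $S$ with probability at most $(s/W)^2$, so the left side has expectation at most $s^2y^2$. By Markov's inequality, the required probability is at most $4s^2y^2/b_i^2=(2y/\theta)^2$.

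By Lemma 5 there are at most $120\kappa R$ scenarios. A run supplies at least
$$\log\min\{W,G\}-\log(2\ell)-1\ge\log\min\{W,G\}-2\ell$$
of them. The lengths $\ell$ sum to at most $2\Lambda\le2R$, and the lemma follows. □

**Theorem 3** *Every profile satisfies $R(b)\ge\Lambda$ and $R(b)=\Omega(\log k)$. If $\kappa\ge2$, $t\ge1$, and no $t+1$ consecutive drops all exceed $\kappa$, then $R(b)=\Omega(\rho/(\kappa t))$.*

**Proof** The first bound is Lemma 4.

For the second, define cliffs using $\kappa=2$. Since $\Lambda\ge1$, we may assume $k\ge8$. If every index in $[k/4,k/2]$ is a cliff, then $\Lambda=\Omega(k)$. Otherwise, choose $W$ so that $W-1$ lies in this interval and is not a cliff. Then $b_W\ge k-W\ge k/4$. Moreover, $b_W$ is the product of the drops at the non-cliffs $i\ge W$ and the heights of the runs that start at $W$ or later. For $x,x'\ge1$ we have $\min\{W,xx'\}\le\min\{W,x\}\min\{W,x'\}$. Therefore (4) and Lemma 6 give
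$$\log(k/4)\le\log\min\{W,b_W\}\le2\Lambda+244R=O(R).$$

For the third bound, let $w$ attain the maximum in the definition of $\rho$, and put $W=w+2$. By (4), the non-cliffs contribute $O(R\log\kappa)$ to $\rho$. The last run and the run containing $w$, if there is one, contribute at most $2t\log(k+1)=O(tR)$. Every other contributing run starts at $W-1$ or later, and each of its drops is at most its height. It therefore contributes at most $t\log\min\{W,G\}$. By Lemma 6, these contributions total $O(\kappa tR)$. □

A natural family with one long run consists of the profiles in which every failure may divide the bandwidth by $K$. In the Appendix we handle it by using two blocks.

**Theorem 4** *If $b_i=K^{k-1-i}$ for $i<k$, where $K\ge2$ is an integer, then $R(b)=\Omega(k\log\min\{K,k\})=\Omega(\rho)$.*

### 3.3 Algorithm Filter&Share

The algorithm runs a separate copy of $\mathrm{Lines}(m)$ for each large power of four $m$. Each copy requests only some of the items. We show that these items suffice for it, that an item is requested by only $O(\rho)$ copies, and that requested items can be shared fairly.

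Put $L=\lceil7\rho\rceil$, $\alpha=168L$ and $n_m=k^2\alpha b_0m$. Choose $m_0$ so that all $m\ge m_0$ satisfy
$$\sqrt m\ge16kb_0\qquad\text{and}\qquad\ln\big(m(n_m+1)^k\big)\le m.$$
A *scale* is a power of four $m\ge m_0$.

For each value taken by $\lfloor\log b_i\rfloor$, $i<k$, select the last index with this value, and let $J$ be the set of selected indices. For every $i<k$ there is then an $f\in J$ with $f\ge i$ and $b_f>b_i/2$.

An item is in *row* $h$ if it is the $h$-th item of its color. It is in *column* $p$ if it is the $p$-th item to arrive in its row. The items of a row have distinct colors, and row lengths are non-increasing in $h$ at all times.

Let $m$ be a scale, let $f\in J$, and put $D=\alpha mb_f$. The pair $(m,f)$ *requests* an item of row $h$ and column $p$ in either of two cases:

- **(a)** $p>f$, and this is the $n$-th item to arrive in the columns beyond $f$, where $D/4<n\le D$;
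- **(b)** $p\le f$ and $h\le D\le64hp^2$.

Let $Z_m$ be the set of items requested by $(m,f)$ for some $f\in J$. A pair requests at most $(f+1)D$ items, so $|Z_m|\le n_m$.

**Claim 1** *If $\mathrm{OPT}\ge\alpha m$, then $T_i(Z_m)\ge\alpha mb_i/4$ for all $i<k$.*

**Proof** By the choice of $J$, it suffices to show $T_f(Z_m)\ge D/2$ for $f\in J$ and $D=\alpha mb_f$.

Deleting the $f$ largest color classes leaves $\max\{a-f,0\}$ items of a row of length $a$. Hence the number of items in the columns beyond $f$ is $T_f(I)$, which is at least $D$ by Lemma 1. Consider the moment when the $D$-th of them arrives. The rows of length greater than $f$ are then the rows $1,\dots,H$ for some $H\le D$, and they hold $D+fH$ items.

We count those of these items that $(m,f)$ did not request. At most $D/4$ lie in the columns beyond $f$. Any other one has $p<\sqrt{D/(64h)}$, so their number is at most
$$\sum_{h=1}^{D}\sqrt{\frac D{64h}}\le\frac D4.$$
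Thus $Z_m$ contains at least $D/2+fH$ items of these $H$ rows. Deleting $f$ colors removes at most $fH$ of them. □

**Claim 2** *An item belongs to $Z_m$ for at most $L$ scales $m$.*

**Proof** Consider intervals of a common length $a$ with left endpoints $-\log b_f$, for $w\le f<k$. Consecutive endpoints are $\log g_f$ apart, so the union has measure
$$\sum_{f=w}^{k-1}\min\{a,\log g_f\}.\tag{5}$$

Rule (a) gives at most one scale for each $f\in J$. For $a=1$ and $w=0$, the measure (5) is at most $\rho$. The intervals with $f\in J$ cover no point more than twice, because the numbers $\lfloor\log b_f\rfloor$ are distinct. Hence $|J|\le2\rho$.

Rule (b) applies only if $p<k$. If it applies to a scale $m$, the unit interval starting at $\log(\alpha m/h)$ lies in the union above for $w=p$ and $a=\log(128p^2)$. These unit intervals are disjoint for distinct scales. Since $128p^2\le(p+2)^5$, the measure (5) is at most $5\rho$. The two rules together give at most $7\rho$ scales. □

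Each requested item must be given to a single scale. Let $Y_m\subseteq Z_m$ be the set of items given to scale $m$. For each scale, number the colors by their first appearance in $Z_m$. For every $F\subseteq\{1,\dots,n_m\}$ with $|F|<k$, define in terms of the current sets
$$\Phi(m,F)=\frac{1}{m(n_m+1)^k}\exp\Big(\frac{|Z_m\setminus F|}{2L}-|Y_m\setminus F|\Big).$$
When an item arrives, each scale $m$ that requests it *bids* the sum of $\Phi(m,F)$ over the sets $F$ that do not contain its color. Bids are computed before the item is added to any set. The item goes to a highest bidder.

**Claim 3** *For every scale $m$ and every $i<k$, we have $T_i(Y_m)\ge T_i(Z_m)/(2L)-m$.*

**Proof** Initially the sum of all the $\Phi(m,F)$ is at most $\sum_m1/m<1$. Let $\varepsilon=1/(2L)$, and consider an item whose highest bid is $V$. By Claim 2 and the inequality $e^\varepsilon-1\le\varepsilon e^\varepsilon$, the item changes the sum by at most
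$$LV(e^\varepsilon-1)-Ve^\varepsilon\Big(1-\frac1e\Big)\le Ve^\varepsilon\Big(\frac1e-\frac12\Big)\le0.$$
So $\Phi(m,F)\le1$ at all times. Taking logarithms and using $m\ge m_0$, we get $|Y_m\setminus F|\ge|Z_m\setminus F|/(2L)-m$ for every $F$. □

Suppose that $\mathrm{OPT}\ge4\alpha m_0$, and let $m$ be the largest power of four with $\alpha m\le\mathrm{OPT}$. Then $m$ is a scale, and Claims 1 and 3 give
$$T_i(Y_m)\ge21mb_i-m\ge20mb_i\qquad\text{for all }i<k.$$
By Lemma 3, $\mathrm{Lines}(m)$ covers at least $m/2\ge\mathrm{OPT}/(8\alpha)$ bins. Smaller values of OPT are absorbed by the additive constant. This proves the upper bound.

**Theorem 5** *For every profile, the deterministic algorithm Filter&Share is $O(\rho)$-competitive, with an additive constant that depends on the profile.*

The complete procedure is as follows.

**Algorithm Filter&Share.** For each arriving item:

1. Compute its row and column, and find the scales that request it by rules (a) and (b).
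2. If there are none, discard the item.
3. Otherwise, pass it to $\mathrm{Lines}(m)$, where $m$ is a requesting scale with the highest bid.

### 3.4 Prescribed thresholds

We now return to contracts. For the worst case over the demands, our bounds match with no restriction on the thresholds.

**Theorem 6** *Let $0\le f_1<\dots<f_r=k-1$, and put*
$$\sigma=\max_{1\le j\le r}\,(r-j+1)\log(f_j+2).$$
*For all demands, Filter&Share is $O(\sigma)$-competitive. For some demands, every randomized online algorithm has ratio $\Omega(\sigma)$.*

**Proof** If $i$ is not a threshold, then (1) gives $b_i=b_{i+1}+1$. Since $b_{i+1}\ge k-1-i$, we get $g_i\le(k-i)/(k-1-i)\le2$. These indices contribute at most $\log k\le\sigma$ to $\rho$ in total. If $f_j$ is the first threshold with $f_j\ge w$, the thresholds contribute at most $(r-j+1)\log(w+2)\le\sigma$. Thus $\rho\le2\sigma$, and Theorem 5 applies.

For the lower bound, let $K=2k+2$, $a_j=\lceil(r-j+1)/2\rceil$ and $B_j=K^{a_j}$. Call the thresholds $f_r,f_{r-2},f_{r-4},\dots$ *active*. By (1), $b_i=B_j+f_j-i$, where $f_j$ is the first active threshold with $f_j\ge i$. The drop at an active threshold is therefore at least $K/2=k+1$, and every other drop is at most 2.

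No two active thresholds are adjacent, so Theorem 3 applies with $\kappa=2$ and $t=1$. Taking $w=f_j$ gives $\rho\ge a_j\log(f_j+2)$ for every $j$. Hence $\rho\ge\sigma/2$. □

**Corollary 1** *The following hold both for deterministic and for randomized algorithms.*

1. *Every contract with at most two thresholds has optimal ratio $\Theta(\log k)$. This includes CCBC and the contract that promises $B$ items after any $k-1$ failures.*
2. *For $1\le r\le k$, the worst contracts with $r$ thresholds have optimal ratio $\Theta(r\log k)$. In particular, the worst profiles of length $k$ have optimal ratio $\Theta(k\log k)$.*

**Proof** The upper bounds follow from $\sigma\le r\log(k+1)$. The first lower bound is in Theorem 3. For the second, take the thresholds $k-r,\dots,k-1$ and $j=\lceil r/2\rceil$ in Theorem 6. □

## 4 Concluding remarks

We determined the online cost of survivability, up to a constant factor, for the worst demands on any given thresholds. We also determined it for individual profiles when $\kappa$ and $t$ in Theorem 3 are bounded, and for geometric profiles.

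We have not determined it for every individual profile. If there is a long run of steep and unequal drops, our bounds may differ. The gap is at most a factor of $O(\log k)$, since $\rho\le2\Lambda\log(k+1)$. Lemma 6 relies on a bin needing two colors of the random set $S$. Inside a run, one lucky color can suffice, and we do not know whether an algorithm can exploit this.

Our constants are large and were not optimized. The additive constant depends on $b_0$, whereas that of the $O(k)$-competitive algorithm of [8] does not depend on $B$. The exact complexity of the offline problem for general profiles also remains open.

## A Proof of Theorem 4

Here $\rho\le(k-1)\log\min\{K,k+1\}+\log(k+1)=O(k\log\min\{K,k\})$, so it suffices to prove the first bound. Since $\Lambda\ge k/2$, we may assume $k\ge16$. Put $W=\min\{K,\lfloor k/8\rfloor\}\ge2$. We apply Lemma 5 to a first phase consisting of:

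- $N$ singletons;
- a block $Q_1$ of $W$ colors with $N$ items each;
- colors $c_1,\dots,c_{W-1}$, where $c_u$ has $NWK^u$ items;
- a block $Q_2$ of $W$ colors with $NK^W$ items each.

Consider a set of these items with $d$ singletons, $x_1$ items of $Q_1$, $x_2$ items of $Q_2$, and $x'$ items outside $Q_2$ in total. Its weight is $y=y_1+y_2$, where
$$y_1=d+\frac{x_1}{W},\qquad y_2=\frac{x'+x_2/W}{K^W}.$$
Since $W\le K$, at most $2NK^W$ items lie outside $Q_2$. The total weight is thus at most $2N+3N$.

There is a scenario for each $i$ with $4W\le i\le k-2$ and each power of two $s$ with $2\le s\le W$. Its value is $\theta=b_i/s\in[b_{i+1},b_i/2]$, so any two values differ by a factor of at least 2. Choose independent uniformly random $s$-sets $S_1\subseteq Q_1$ and $S_2\subseteq Q_2$. Make abundant the other colors of both blocks and the colors $c_u$ with $u>W-s$. These are at most $3W\le i-W$ colors. Add new abundant colors until there are exactly $i-W$.

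*Condition 1.* Let $z=\lceil\theta\rceil\le2\theta$, and form $\lfloor N/z\rfloor$ bins. Each has the abundant colors, $zK^W$ items of each color of $S_2$, $zWK^u$ items of $c_u$ for $u=W-s,\dots,1$, $z$ items of each color of $S_1$, and $z$ singletons. The classes are listed in non-increasing order of size, so the worst deletion of $i'$ colors removes the first $i'$ of them.

- If $i'<i-W$, an abundant color survives.
- If $i'=i-W$, at least $szK^W\ge b_{i-W}$ items survive.
- If $i-W<i'<i-W+s$, at least $zK^W\ge b_{i-W+1}$ items survive.
- If $i'=i-u$ with $1\le u\le W-s$, then $c_u$ survives, with $zWK^u\ge b_{i-u}$ items.
- If $i'=i$, at least $sz\ge b_i$ items survive.
- If $i'>i$, then $(*)$ applies, since the bin has $i+s+z\ge i+1+b_{i+1}$ colors.

Thus Condition 1 holds with $\gamma=2$.

*Condition 2.* Fix a set of first phase items as above. Let $X_1$ and $X_2$ count its items with colors in $S_1$ and $S_2$, respectively, and suppose that it is completed to a covered bin. Deleting the abundant colors shows that $x'+X_2\ge b_iK^W$. Deleting also $S_2$ and $c_1,\dots,c_{W-s}$, which makes $i$ colors in total, shows that $d+X_1\ge b_i$. These two events are independent. By Markov's inequality, their probabilities are at most $y_2/\theta$ and $y_1/\theta$, and the product is at most $(2y/\theta)^2$.

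There are at least $(k/2-1)\lfloor\log W\rfloor$ scenarios, so Lemma 5 gives $R(b)=\Omega(k\log\min\{K,k\})$. □
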